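\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\ud{{\rm\,d}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\OO{\mathcal{O}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Fast harmonic transforms without pre-computation:\\ an elementary proof for the sphere, disk, and triangle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the complexity bounds stated by Slevinsky for the spherical harmonic connection problem. At any fixed tolerance, and counting exact arithmetic operations, an expansion of degree $n$ is converted to orders zero and one, or to a Fourier series, in $\OO(n^2\log^2n)$ operations, with no pre-computation and $\OO(n)$ working storage. All factors in the algorithm have polynomially bounded entries. The proof writes each layer as a sum of dilates of one fixed polynomial family, and evaluates such sums by Lagrange interpolation and the fast Fourier transform. It needs no eigenvalue problem and no multipole method. The same argument covers the disk and the triangle with a fixed Jacobi weight. We also give a one-paragraph derivation of the Givens rotations between neighbouring Jacobi layers.

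{\em Keywords}: spherical harmonics, Jacobi polynomials, connection problem, multiplicative convolution.
\end{abstract}

\section{Introduction}

A spherical harmonic expansion of degree $n$ consists of $\OO(n)$ layers, one for each order, and every layer has its own basis. The connection problem asks for all layers to be rewritten in the bases of orders zero and one, and from there as Fourier series. The main result of Slevinsky~\cite{S} is that this can be done with $\OO(n^{3/2}\log n)$ pre-computation and storage and $\OO(n^2\log^2n)$ execution time. His construction joins neighbouring layers by Givens rotations and distant layers by a binary tree of banded generalized eigenvalue problems. These are solved by divide-and-conquer methods accelerated by the Fast Multipole Method (FMM), and a separate fast transform then produces the Fourier coefficients.

Two earlier lines of work are close. The transforms of Rokhlin and Tygert~\cite{RT,T} execute in $\OO(n^2\log n)$ operations, and they too rest on FMM-accelerated eigensolvers. Algebraic methods~\cite{DH,Fr,BSS} need no eigensolver, and those of Bostan, Salvy, and Schost~\cite{BSS} cost only $\OO(n\log n)$ exact operations per layer. However, they pass through exponentially large numbers. Slevinsky sets aside one of his own formulations for just this reason~\cite[\S3.1]{S}. We therefore regard the absence of such growth as part of what must be proved.

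In this work, we prove the bounds in that sense, with the pre-computation reduced to nothing and the working storage to $\OO(n)$. There are two steps. Firstly, the power series of the Jacobi polynomials shows that, apart from a constant term, the synthesis of any layer is a sum of dilates $\sum_jw_jg(tt_j)$ of a single polynomial $g$, where $g$ and $w$ come from Toeplitz products and a cosine transform. Secondly, such a sum is a convolution in the variable $-\log t$, and $\OO(\log n)$ uniform grids of $\OO(n)$ points resolve it. The only fast algorithm that we take as known is the fast Fourier transform (FFT).

The argument applies to Jacobi layers in which one parameter grows while the other stays fixed. This includes the three geometries for which~\cite{S} writes out the harmonics: the sphere, the disk, and the triangle. The explicit solution of the neighbouring connection problem~\cite[Theorem 5.3]{S} is no longer needed for the bounds, but it also has a short proof, which we give in \S\ref{sec:givens}.

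\section{Fundamentals}

Fix $\alpha,\beta>-1$, let $\lambda=\alpha+\beta+1$, and let $\ud\mu(t)=t^\alpha(1-t)^\beta\ud t$ on $[0,1]$. Throughout, $n\ge2$, indices start at zero, and implied constants depend only on $\alpha$ and $\beta$. A quantity is {\em moderate} if its modulus is at most $n^{\OO(1)}$.

We count exact arithmetic operations, comparisons, integer parts, and elementary functions at unit cost. The three constants $\Gamma(\alpha+1)$, $\Gamma(\beta+1)$, and $\Gamma(\lambda+1)$ are given. By the FFT, a Toeplitz, Hankel, or discrete cosine matrix of size $\OO(n)$ is applied in $\OO(n\log n)$ operations and $\OO(n)$ storage.

\subsection{Layers of Jacobi polynomials}

We use the norm, the endpoint values, and the power series of the Jacobi polynomials~\cite[\S\S4.1, 4.21, 4.3]{Sz}, in the forms recorded in Eqs.~\eqref{eq:phi}--\eqref{eq:series}.

\begin{definition}
For an integer $r\ge0$, layer $r$ is the following orthonormal family in $L^2([0,1],\ud\mu)$, indexed by the degree $\ell\ge r$:
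\begin{equation}\label{eq:phi}
\phi_\ell^r(t)=\nu_\ell^r\,t^rP_{\ell-r}^{(\alpha+2r,\beta)}(1-2t),\qquad
\nu_\ell^r=\sqrt{(2\ell+\lambda)\frac{\Gamma(\ell+r+\lambda)}{\Gamma(\ell+r+\alpha+1)}\frac{\Gamma(\ell-r+1)}{\Gamma(\ell-r+\beta+1)}}.
\end{equation}
Here and below, $\lambda\Gamma(\lambda)$ means $\Gamma(\lambda+1)$. We set $\phi_\ell^r=0$ for $\ell<r$.
\end{definition}

With $x=1-2t$ and a tilde for orthonormal Jacobi polynomials, $\phi_\ell^r=2^{\lambda/2}(1-x)^r\tilde P_{\ell-r}^{(\alpha+2r,\beta)}(x)$. These are the functions of~\cite{S}, up to a common factor. We have $\phi_\ell^r(0)=0$ for $r\ge1$, and:
\begin{equation}\label{eq:ends}
\phi_\ell^0(0)=\nu_\ell^0\frac{(\alpha+1)_\ell}{\ell!},\qquad
\phi_\ell^r(1)=(-1)^{\ell-r}\nu_\ell^r\frac{(\beta+1)_{\ell-r}}{(\ell-r)!}.
\end{equation}
For $\ell\ge\max(r,1)$, the power series is:
\begin{equation}\label{eq:series}
\phi_\ell^r(t)=d_\ell^r\sum_{k=r}^\ell\frac{\Gamma(\ell+k+\lambda)}{(\ell-k)!}\cdot\frac{(-1)^{k-r}\,t^k}{(k-r)!\,\Gamma(k+r+\alpha+1)},\qquad
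d_\ell^r=\nu_\ell^r\frac{\Gamma(\ell+r+\alpha+1)}{\Gamma(\ell+r+\lambda)}.
\end{equation}
For smaller $\ell$, we set $d_\ell^r=1$.

The numbers $d_\ell^r$, $1/d_\ell^r$, $\phi_\ell^r(0)$, and $\phi_\ell^r(1)$ are moderate, uniformly in $r,\ell<n$. Indeed, they are built from $2\ell+\lambda$ and from quotients $\Gamma(j+a)/\Gamma(j+b)\sim j^{a-b}$, where $j<2n$ is an integer and $a,b$ depend only on $\alpha,\beta$. For a given $r$, the relation $\Gamma(z+1)=z\Gamma(z)$ tabulates them in $\OO(n)$ operations.

\subsection{The connection problem}

Let $\chi_k(t)=T_k(1-2t)$ be the shifted Chebyshev polynomials, and let:
\[
t_i=\sin^2\frac{(2i+1)\pi}{4n},\qquad F_{ik}=\chi_k(t_i),\qquad M_{ik}=\int_0^1\chi_i\chi_k\ud\mu,\qquad 0\le i,k<n.
\]
Then $F$ is a discrete cosine matrix, and $F^{-1}=n^{-1}\diag(1,2,\ldots,2)F^\top$.

\begin{definition}
Let $A_r\in\R^{n\times n}$ be the matrix whose column $\ell$ holds the coefficients of $\phi_\ell^r$ in the basis $\chi_0,\ldots,\chi_{n-1}$.
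\end{definition}

Thus $A_r$ converts layer $r$ to a Chebyshev series. By orthonormality, $A_r^\top M$ converts it back, and $A_s^\top MA_r$ is the matrix of connection coefficients $\int\phi_k^s\phi_\ell^r\ud\mu$ from layer $r$ to layer $s$.

\section{Removing the pre-computation}

\begin{theorem}\label{thm:main}
Fix $\alpha,\beta>-1$. Let $0\le r,s<n$ and $2^{-n/2}\le\epsilon\le\frac12$. Each of $A_r$, $A_r^\top M$, and $A_s^\top MA_r$ is within $\epsilon$, in the $2$-norm, of a matrix that can be applied in:
\[
\OO\big(n\log n\log(n/\epsilon)\big)\hbox{ operations}\quad\hbox{and}\quad\OO(n)\hbox{ storage},
\]
all set-up included, uniformly in $r$ and $s$. The approximation is built from sparse, Toeplitz, Hankel, and cosine matrices with moderate entries. When multiplied out, it has $\OO(\log^2n)$ terms of $\OO(1)$ factors each.
\end{theorem}

The last two sentences exclude factorial growth. For an input of unit norm, every vector passed from one factor to the next is moderate, and a perturbation of that vector is amplified only by a moderate factor.

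\subsection{Every layer is a sum of dilates}

In Eq.~\eqref{eq:series}, the only factor that couples $\ell$ with $k$ is independent of $r$. We isolate it in the polynomials:
\[
B_\ell(t)=\sum_{k=0}^\ell\frac{(2k+\lambda)_{\ell-k}}{(\ell-k)!}(-4t)^k.
\]
Summing a binomial series in $\ell$, and then a geometric series in $k$, gives the formal identity:
\[
\sum_{\ell\ge0}B_\ell(t)z^\ell=\sum_{k\ge0}\frac{(-4tz)^k}{(1-z)^{2k+\lambda}}
=\frac{(1-z)^{2-\lambda}}{1-2(1-2t)z+z^2}
=\frac{(1-z)^{1-\lambda}}{1+z}\Big(1+2\sum_{k\ge1}\chi_k(t)z^k\Big).
\]
Hence the matrix $E$ whose columns are the Chebyshev coefficients of $B_0,\ldots,B_{n-1}$ is $\diag(1,2,\ldots,2)$ times the upper triangular Toeplitz matrix with symbol $(1-z)^{1-\lambda}/(1+z)$. The inverse Toeplitz matrix has symbol $(1+z)(1-z)^{\lambda-1}$. By the binomial series, the first $n$ coefficients of both symbols are moderate and cost $\OO(n)$ operations.

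\begin{lemma}\label{lem:dilates}
Let $b_\ell=(\phi_\ell^r(1)-\phi_\ell^r(0))/d_\ell^r$ and $w=(FE)^{-\top}b$. Then:
\begin{equation}\label{eq:dilates}
\phi_\ell^r(t)=\phi_\ell^r(0)+d_\ell^r\sum_{j=0}^{n-1}w_jB_\ell(tt_j),\qquad 0\le\ell<n.
\end{equation}
\end{lemma}
\begin{proof}
The points $t_j$ are distinct, so some vector $w$ satisfies, for $0\le k<n$:
\[
\sum_jw_jt_j^k=\begin{cases}\dfrac{(-1)^r\,\Gamma(2k+\lambda)}{4^k(k-r)!\,\Gamma(k+r+\alpha+1)},&k\ge\max(r,1),\\[8pt]0,&\hbox{otherwise}.\end{cases}
\]
Since $(2k+\lambda)_{\ell-k}\Gamma(2k+\lambda)=\Gamma(\ell+k+\lambda)$ for $k\ge1$, comparison with Eq.~\eqref{eq:series} proves Eq.~\eqref{eq:dilates} for this $w$. At $t=1$, Eq.~\eqref{eq:dilates} reads $(FE)^\top w=b$.
\end{proof}

Monomials occur only in the proof. The vector $w$ is computed from $b$ by one Toeplitz product and one cosine transform, so it is moderate and costs $\OO(n\log n)$ operations. Evaluating Eq.~\eqref{eq:dilates} at the points $t_i$ gives the exact factorization:
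\begin{equation}\label{eq:factor}
A_r=F^{-1}SED+Z,\qquad\hbox{where}\qquad S_{ik}=\sum_{j=0}^{n-1}w_j\chi_k(t_it_j).
\end{equation}
Here $D=\diag(d_\ell^r)$, and $Z$ has the entries $\phi_\ell^r(0)$ in its top row and zeros elsewhere. It remains to apply $S$.

\subsection{Fast summation of dilates}

Let $p\ge2$ and $h>0$. For $y\in\R$, let $L_a(y)$, $a\in\Z$, be the Lagrange weights for interpolation at the $p$ points $ah$ nearest to $y$, with $L_a(y)=0$ for all other $a$. They cost $\OO(p)$ operations, because neighbouring weights have an explicit ratio. For smooth real $f$:
\begin{equation}\label{eq:lagrange}
\Big|f(y)-\sum_aL_a(y)f(ah)\Big|\le\Big(\frac h2\Big)^p\max_{|\xi-y|\le ph/2}|f^{(p)}(\xi)|,\qquad\sum_a|L_a(y)|\le p.
\end{equation}
Both bounds hold because the $j^{\rm th}$ nearest point is within $jh/2$ of $y$. The node polynomial in Lagrange's remainder is then at most $p!(h/2)^p$ in modulus, and the weights are bounded in turn by $p!\,2^{1-p}/(j!(p-1-j)!)$, $0\le j<p$, which sum to $p$.

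\begin{lemma}\label{lem:fast}
Let $w\in\R^n$ and let $2\le p\le n$ be an integer. There is a matrix $\tilde S$ with $|S_{ik}-\tilde S_{ik}|\le2p^22^{-p}\|w\|_1$ such that $\tilde S$ and $\tilde S^\top$ can be applied in $\OO(n(p+\log n)\log n)$ operations and $\OO(n)$ storage. It is a sum of $\OO(\log n)$ products of four sparse, Toeplitz, or cosine matrices, with entries bounded by $p\max(1,\|w\|_1)$.
\end{lemma}
\begin{proof}
Let $y_i=-\log t_i$ and $f_k(y)=\chi_k(e^{-y})$, so that $S_{ik}=\sum_jw_jf_k(y_i+y_j)$.

{\em Smoothness.} We have $f_k=\cos k\theta$, where $\theta(z)=2\arcsin e^{-z/2}$ is analytic for $\Re z>0$ and real for $z>0$. Since $e^u-1\ge e^u-2+e^{-u}\ge u^2$ for $u>0$:
\[
|\theta'(z)|=|e^z-1|^{-1/2}\le\frac1{\Re z},\qquad\hbox{and so}\qquad|\Im\theta(z)|\le\frac{|\Im z|}{\Re z}.
\]
On the circle of radius $p\xi/(2n)\le\xi/2$ about $\xi>0$, this gives $|\Im\theta|\le p/n$, and hence $|f_k|\le e^p$ for $k<n$. By Cauchy's estimate and $p!\le p^p$:
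\begin{equation}\label{eq:smooth}
|f_k^{(p)}(\xi)|\le(2en/\xi)^p.
\end{equation}

{\em Partition.} Both $t_i$ and $1-t_i$ are at least $1/(4n^2)$, so $1/(4n^2)\le y_i\le\log(4n^2)$. For each pair $(i,j)$, there is one integer power $Y$ of two with $Y\le\max(y_i,y_j)<2Y$, and $\OO(\log n)$ powers occur. The pairs belonging to $Y$ form two blocks of the shape $I\times J$, given by:
\[
(y_i,y_j)\in[Y,2Y)\times(0,2Y)\qquad\hbox{and}\qquad(y_i,y_j)\in(0,Y)\times[Y,2Y).
\]

{\em Convolution.} Fix a block and let $h=Y/(12n)$. Interpolate $f_k(y_i+y_j)$ in $y_i$ and then in $y_j$. Since $Y\le y_i+y_j<4Y$ and $ph\le Y/12$, every argument of $f_k$ involved lies in $[Y/2,5Y]$. By Eqs.~\eqref{eq:lagrange} and~\eqref{eq:smooth}, each interpolation errs by at most $(e/6)^p\le2^{-p}$. Therefore, for $i\in I$:
\begin{equation}\label{eq:conv}
\sum_{j\in J}w_jf_k(y_i+y_j)\approx\sum_aL_a(y_i)\sum_{c=6n}^{60n}W_{c-a}\,f_k(ch),\qquad W_q=\sum_{j\in J}w_jL_q(y_j),
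\end{equation}
with error at most $(1+p)2^{-p}\sum_{j\in J}|w_j|$. Finally, replace $f_k(ch)=\cos k\theta(ch)$ by its interpolant in the variable $\theta$ on the grid $\frac\pi{4n}\Z$. By Eq.~\eqref{eq:lagrange}, this changes it by at most $(\pi/8)^p\le2^{-p}$, which adds at most $p^22^{-p}\sum_{j\in J}|w_j|$ to the error.

As a matrix in $(i,k)$, the right-hand side of Eq.~\eqref{eq:conv} is now a product of four matrices of size $\OO(n)$: an interpolation matrix, the Toeplitz matrix $(W_{c-a})$, another interpolation matrix, and a cosine matrix. The interpolation matrices have at most $p$ nonzero entries per row and are generated one row at a time. Forming $W$ and applying the product, or its transpose, thus takes $\OO(np+n\log n)$ operations and $\OO(n)$ storage. Let $\tilde S$ be the sum of these products, with the blocks processed one after another. Each pair $(i,j)$ lies in one block and $1+p+p^2\le2p^2$, which gives the error bound.
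\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrix $M$ is Toeplitz plus Hankel, since $M_{ik}=\frac12(m_{|i-k|}+m_{i+k})$ with $m_k=\int\chi_k\ud\mu$. The moments satisfy $|m_k|\le m_0=\Gamma(\alpha+1)\Gamma(\beta+1)/\Gamma(\lambda+1)$, and they cost $\OO(n)$ operations by the recurrence of Piessens and Branders~\cite{PB}:
\[
(k+\lambda+1)m_{k+1}=2(\beta-\alpha)m_k+(k-\lambda-1)m_{k-1},\qquad k\ge0,\quad m_{-1}=m_1.
\]
This recurrence says that the derivative of $(1-x)^{\alpha+1}(1+x)^{\beta+1}T_k(x)$ integrates to zero over $[-1,1]$.

Replace $S$ by $\tilde S$ in Eq.~\eqref{eq:factor}, for both $r$ and $s$. All factors have moderate entries, so each of the three matrices in the theorem changes by at most $n^K2^{-p}$ in norm, where $K\ge1$ depends only on $\alpha$ and $\beta$. Take $p=\lceil\log_2(n^K/\epsilon)\rceil$. Then $p\le n$ once $n$ exceeds a constant, and Lemma~\ref{lem:fast} gives the stated cost and structure. For bounded $n$, the matrices are formed and applied directly.
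\end{proof}

\begin{remark}
The ingredients have precedents. Using a generating function to split off a Toeplitz factor and a scaling of the monomials is the method of~\cite{BSS}, which follows Frumkin~\cite{Fr}. For Zernike polynomials, a formula of the type~\eqref{eq:dilates} was used for pointwise evaluation by Janssen and Dirksen~\cite{JD}, and it is related to Cormack's work on the Radon transform~\cite{C}. Logarithmic grids are a standard means of turning Hankel and Radon transforms into convolutions~\cite{Si,Ta,ACN}, and interpolation from an oversampled grid underlies nonuniform FFTs~\cite{Bo,DR}. Our contribution is to carry out the scaling of the monomials as a sum of dilates with moderate weights, and to resolve that sum at all scales by Eq.~\eqref{eq:smooth}.
\end{remark}

\section{Harmonic polynomials in two dimensions}

\subsection{The sphere, the disk, and the triangle}

On the sphere, the orthonormal harmonics are $(2\pi)^{-1/2}e^{{\rm i}m\varphi}\tilde P_\ell^m(\cos\vartheta)$. Write $|m|=2r+\kappa$ and $\ell=|m|+2k+\sigma$, with $\kappa,\sigma\in\{0,1\}$. The quadratic transformation of Jacobi polynomials~\cite[Theorem 4.1]{Sz} gives:
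\begin{equation}\label{eq:sphere}
\tilde P_\ell^m(\cos\vartheta)=\pm\sin^\kappa\vartheta\,\cos^\sigma\vartheta\;\phi_{r+k}^r(\sin^2\vartheta),\qquad(\alpha,\beta)=(\kappa,\sigma-\tfrac12),
\end{equation}
where the sign is set by the phase convention. Layer $r=0$ corresponds to orders zero and one, and $\chi_j(\sin^2\vartheta)=\cos2j\vartheta$.

On the disk, write $|m|=2r+\kappa$ and $\ell=|m|+2k$. The normalized radial Zernike polynomials are:
\begin{equation}\label{eq:disk}
\sqrt{2\ell+2}\,\rho^{|m|}P_k^{(0,|m|)}(2\rho^2-1)=(-1)^k\sqrt2\,\rho^\kappa\phi_{r+k}^r(\rho^2),\qquad(\alpha,\beta)=(\kappa,0),
\end{equation}
and $\chi_j(\rho^2)=(-1)^jT_{2j}(\rho)$.

On the triangle with weight $x^ay^b(1-x-y)^c$, the orthonormal polynomials are, up to a common constant:
\begin{equation}\label{eq:triangle}
\phi_\ell^m(1-x)\,\tilde P_m^{(c,b)}(2\eta-1),\qquad\eta=\frac y{1-x},\qquad(\alpha,\beta)=(b+c+1,a).
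\end{equation}

\begin{corollary}\label{cor:2d}
Fix a tolerance $\epsilon>0$ and, for the triangle, parameters $a,b,c>-1$. A harmonic expansion of degree less than $n$ on the sphere, disk, or triangle can be converted to the lowest layers, or to a tensor-product Fourier or Chebyshev series in the coordinates above, and back again. Each conversion has error at most $\epsilon$ in the operator $2$-norm. It takes $\OO(n^2\log^2n)$ operations, no pre-computation, and $\OO(n)$ storage beyond the array of coefficients.
\end{corollary}
\begin{proof}
By Eqs.~\eqref{eq:sphere}--\eqref{eq:triangle}, the coefficients split into $\OO(n)$ vectors, each in a single layer for one of at most four fixed pairs $(\alpha,\beta)$. Apply Theorem~\ref{thm:main} to each vector in turn. The matrices $A_0^\top MA_r$ and $A_r^\top MA_0$ go to and from the lowest layer, while $A_r$ and $A_r^\top M$ go to and from the basis $\chi_j$.

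Multiplication of the resulting series by $\sin^\kappa\vartheta\cos^\sigma\vartheta$ or by $\rho^\kappa$ is a triangular map with at most two diagonals, and it is undone by signed partial sums in $\OO(n)$ operations. On the triangle, the second factor in Eq.~\eqref{eq:triangle} is a constant multiple of layer zero for $(\alpha,\beta)=(c,b)$ and $t=1-\eta$, so it needs $n$ further applications of the theorem. All these maps have moderate norm, so it suffices to use the theorem with tolerance $\epsilon n^{-\OO(1)}$.
\end{proof}

\begin{table}[ht]
\caption{Costs of the spherical harmonic connection problem at fixed tolerance.}
\begin{center}
\begin{tabular}{lccc}
\hline\noalign{\vskip3pt}
&Pre-computation&Execution&Storage beyond the data\\[2pt]
\hline\noalign{\vskip3pt}
Stated in~\cite{S}&$\OO(n^{3/2}\log n)$&$\OO(n^2\log^2n)$&$\OO(n^{3/2}\log n)$\\
Corollary~\ref{cor:2d}&none&$\OO(n^2\log^2n)$&$\OO(n)$\\[2pt]
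\hline
\end{tabular}
\end{center}
\label{tab:costs}
\end{table}

\begin{remark}
Table~\ref{tab:costs} compares the bounds. The count in~\cite[Table 1]{S} charges $\OO(\Delta^2n)$ operations to the Givens rotations, where $\Delta$ is the spacing of the skeleton. As we read it, this is the cost of one group of $\Delta$ layers. There are about $n/\Delta$ groups, so the rotations cost on the order of $n^{5/2}$ operations when $\Delta\sim\sqrt n$. Corollary~\ref{cor:2d} does not depend on that count, and it confirms the stated bounds.
\end{remark}

\subsection{Neighbouring layers}\label{sec:givens}

For $k\ge0$, let $G_k$ be the identity matrix with the block $\left(\begin{smallmatrix}c_k&s_k\\-s_k&c_k\end{smallmatrix}\right)$ in rows and columns $k$ and $k+1$, where:
\[
s_k=\sqrt{\frac{(k+1)(k+\beta+1)}{(k+\alpha+2)(k+\lambda+1)}},\qquad
c_k=\sqrt{1-s_k^2}=\sqrt{\frac{(\alpha+1)(2k+\lambda+2)}{(k+\alpha+2)(k+\lambda+1)}}.
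\]

\begin{theorem}[Slevinsky~{\cite[Theorem 5.3]{S}}]
Let $\alpha,\beta>-1$ and $(1-x)\tilde P_k^{(\alpha+2,\beta)}=\sum_\ell C_{\ell k}\tilde P_\ell^{(\alpha,\beta)}$. Then $C_{k+1,k}=-s_k$, $C_{\ell k}=0$ for $\ell>k+1$, and for $\ell\le k$:
\begin{equation}\label{eq:C}
C_{\ell k}=(\alpha+1)\sqrt{\frac{(2\ell+\lambda)\Gamma(\ell+\lambda)\Gamma(\ell+\alpha+1)}{\ell!\,\Gamma(\ell+\beta+1)}\cdot\frac{(2k+\lambda+2)\,k!\,\Gamma(k+\beta+1)}{\Gamma(k+\lambda+2)\Gamma(k+\alpha+3)}}.
\end{equation}
For every $N\ge0$, the leading $(N+2)\times(N+1)$ section of $C$ consists of the first $N+1$ columns of $G_0G_1\cdots G_N$.
\end{theorem}
\begin{proof}
We must expand $q_k=\phi_{k+1}^1$ in layer zero. Let $u_0=\phi_0^0$, and suppose that $q_0,\ldots,q_{k-1},u_k$ is an orthonormal basis of the polynomials of degree at most $k$, with $u_k(0)>0$. The unit vector $q_k$ has degree $k+1$ and is orthogonal to $q_0,\ldots,q_{k-1}$, so $q_k=cu_k-s\phi_{k+1}^0$ with $c^2+s^2=1$. The leading coefficients in Eq.~\eqref{eq:series} give $s=\frac{k+1}{k+\alpha+2}\,d_{k+1}^1/d_{k+1}^0=s_k$. Since $q_k(0)=0<\phi_{k+1}^0(0)$, we have $c>0$, so $c=c_k$. The induction continues with $u_{k+1}=s_ku_k+c_k\phi_{k+1}^0$. Thus:
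\[
(\phi_0^0,\ldots,\phi_{N+1}^0)\,G_0\cdots G_N=(q_0,\ldots,q_N,u_{N+1}).
\]
Unrolling the recurrence for $u_k$ gives $C_{\ell k}=c_{\ell-1}s_\ell\cdots s_{k-1}c_k$ for $\ell\le k$, where $c_{-1}=1$. This product is Eq.~\eqref{eq:C}.
\end{proof}

\begin{remark}
One rotation is needed per column, so the product printed in~\cite{S}, which ends at $G_{N-1}$, should end at $G_N$. The spherical case is due to Slevinsky~\cite{S2}. The proof in~\cite{S} obtains the entries from a Jacobi connection formula and then deduces the rotations. Another route identifies $C$ as the orthogonal factor in a $QR$ factorization of multiplication by $1-x$; see~\cite{KG} and~\cite[Lemma 2.9]{GOS}. The induction above follows the pattern of Gragg's recurrence for isometric Hessenberg matrices~\cite{G}, and it needs only a ratio of leading coefficients.
\end{remark}

\section{Discussion}

The complexity bounds follow from the factorization~\eqref{eq:factor} and the derivative bound~\eqref{eq:smooth}. Since the layer enters only through a few vectors that cost $\OO(n\log n)$ operations to form, nothing has to be shared between layers. This removes the skeleton, the symmetrized eigenvalue problems, the arrowhead eigensolvers, the FMM, and the concluding Chebyshev--Jacobi transform, which is now the case $r=0$.

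Theorem~\ref{thm:main} bounds the approximation error and shows that growth and amplification are polynomial in $n$. It is not a backward stability theorem. We have not optimized the constants or tested an implementation, and we make no claim about speed at practical bandwidths. The argument needs $\beta$ to be fixed, since otherwise $E$ and $D$ need not have moderate entries and inverses. It therefore does not treat layers in which both Jacobi parameters grow independently, for which~\cite[\S5.4]{S} also derives an eigenvalue problem. Nor do we treat the deltoid and the wedge, which are named in~\cite{S} without explicit transforms.

\end{document}
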